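# The Price of Conditional Error Control in Weighted Sequential Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the weights of a sequential multiple test are random, the family-wise error rate can be controlled on average over the weights or for each of their realizations. We determine how many more observations the second requirement can cost. We consider $J$ independent streams that share a pair of simple hypotheses, with error control over all signal counts, as $J\to\infty$, $\alpha\to0$ and $|\log\alpha|/\log J\to k<\infty$. The joint law of the weights and the signal set is known and arbitrary, provided that signals and nulls both number $J^{1-o(1)}$. Conditional control imposes a floor on the sample size that no weights can lower. Above this floor we find, to first order, the exact worst-case relation between the two sample sizes. Their worst-case ratio equals $1$ if and only if $k=0$. It never exceeds $\min\{2,1+1/k\}$, a bound that is best possible for $k\ge1$. For Gaussian streams its largest value is $\{(1+\sqrt3)/(1+\sqrt2)\}^2\approx1.281$, attained at $k=2$.

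## 1 Introduction

Weights in multiple testing often come from earlier data, such as a pilot study or the output of a prediction model. Such weights are random, and they are useful because they are correlated with the unknown set of signals. An analyst who trusts a model for this correlation may control the family-wise error rate (FWE) on average over the weights. An analyst who wants protection from a wrong model must control it for every realization of the weights and every signal set.

Bose and Bartroff (2025) adopt the second, conditional, requirement for their weighted gap and gap-intersection procedures. They prove first-order optimality when the number of streams satisfies $J=o(|\log\alpha|^{1/4})$ and the weights are not too dispersed. In that range the weights do not affect the leading term of the expected sample size (ESS). In many applications, however, $\log J$ is at least as large as $|\log\alpha|$. In their own simulations $|\log\alpha|/\log J$ is between $0.5$ and $0.6$.

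In this regime good weights can change the leading term, and we ask how much of their benefit survives conditional control. Some loss is unavoidable, since even a correct guess of the signal set must be checked against the data. One could run a trusting procedure and then check its answer on fresh observations, but that costs the sum of the two sample sizes. For independent streams with common hypotheses, no bounds on the signal count, and $|\log\alpha|/\log J\to k<\infty$, we prove the following.

- If signals and nulls both number $J^{1-o(1)}$, every conditionally valid procedure needs about $v\log J$ observations per stream or more, for an explicit constant $v$.
- If a procedure that is valid only on average stops by time $\rho\log J$, with $\rho\ge v$, then a conditionally valid procedure stops by about $\Psi(\rho)\log J$. The function $\Psi$ is explicit and does not depend on the law of the weights.
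- The value $\Psi(\rho)$ cannot be lowered for any $\rho\ge v$. The extremal weights take three values and reveal the number of signals in one group of hypotheses.

When $k=0$ we have $\Psi(\rho)\le\rho$. Finding the signal set and checking it then cost the maximum of the two sample sizes, however dependent the weights are. When $k>0$ the worst case carries a strictly positive further cost, which we compute.

Section 2 sets up the problem and Section 3 reviews related work. Section 4 constructs the procedure and gives its finite-sample guarantees. Section 5 proves the matching asymptotic bounds, and Section 6 evaluates the resulting price.

## 2 Setup and Notations

We observe $J$ independent streams. Stream $j\in[J]$ has i.i.d. observations with law $P_1$ if $j$ belongs to the signal set $A$, and law $P_0$ otherwise. The two laws are fixed and mutually absolutely continuous. Let $\lambda^j(n)$ be the log-likelihood ratio (LLR) of $P_1$ to $P_0$ after $n$ observations of stream $j$. We drop the superscript for a generic stream, and assume that
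$$I_1:=\mathbb E_1\lambda(1)\quad\text{and}\quad I_0:=-\mathbb E_0\lambda(1)$$
are positive and finite. Write $\lambda^j_1=\lambda^j$ and $\lambda^j_0=-\lambda^j$, and let $B_j=\mathbf 1\{j\in B\}$. The LLR of a signal set $B$ against a signal set $C$ is then $\sum_{j\in B\triangle C}\lambda^j_{B_j}(n)$.

A *weight model* is a joint law for $A$ and the weight vector $\mathbf W$. Given $A$, the streams are independent of $\mathbf W$. We write $\mathbb P$ and $\mathbb E$ for the overall probability and expectation, and set $\pi(B):=\mathbb P(A=B\mid\mathbf W)$.

A procedure $(T,D)$ stops all streams at time $T$ and declares $D$ to be the signal set. It may use $\mathbf W$, the weight model and independent randomization. Let $\mathbb P_{A,w}$ be the probability when the signal set is $A$ and the procedure is given the weights $w$, whether or not this pair can occur under the model.

**Definition 2.1 (Conditional and Unconditional Control).** For $\alpha\in(0,1)$, let
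$$\Delta^{\rm c}_\alpha:=\Big\{(T,D):\sup_{A\subseteq[J],\,w}\mathbb P_{A,w}(D\ne A)\le\alpha\Big\},\qquad \Delta^{\rm u}_\alpha:=\{(T,D):\mathbb P(D\ne A)\le\alpha\}.$$

Clearly $\Delta^{\rm c}_\alpha\subseteq\Delta^{\rm u}_\alpha$. Up to a factor of 2 in $\alpha$, which affects none of our limits, $\Delta^{\rm c}_\alpha$ is the class of Bose and Bartroff with equal Type I and II levels and signal count in $[0,J]$.

Put $L=\log J$ and $\kappa=|\log\alpha|$. All limits are taken in the regime
$$J\to\infty,\qquad \alpha\to0,\qquad \kappa/L\to k\in[0,\infty).\tag{1}$$
The weight model may change with $J$. We call a sequence of models *balanced* if $L^{-1}\log\min\{|A|,J-|A|\}\to1$ in probability. This holds, for example, when a fixed proportion in $(0,1)$ of the streams are signals.

Sample sizes will be measured in units of $L$. Let $\psi(\theta)=-\log\mathbb E_0e^{\theta\lambda(1)}$. For $\rho>0$, $x\in\mathbb R$ and $a,b\ge0$, define
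$$R_0(\rho,x)=\max_{0\le\theta\le1}\{\rho\psi(\theta)+\theta x\},\qquad R_1(\rho,x)=R_0(\rho,x)-x,$$
$$N(a,b)=\inf_{0<\theta<1}\frac{(1-\theta)a+\theta b}{\psi(\theta)}.$$
For $n\ge\rho L$, Chernoff's bound gives
$$P_0(\lambda(n)\ge xL)\le J^{-R_0(\rho,x)},\qquad P_1(\lambda(n)\le xL)\le J^{-R_1(\rho,x)}.\tag{2}$$
If $n/L\to\rho$, Cramér's theorem (Dembo and Zeitouni, 1998, Theorem 2.2.3) gives
$$\begin{aligned}P_0(\lambda(n)>xL)&=J^{-R_0(\rho,x)+o(1)}&&\text{for }x<\rho I_1,\\ P_1(\lambda(n)<xL)&=J^{-R_1(\rho,x)+o(1)}&&\text{for }x>-\rho I_0.\end{aligned}\tag{3}$$
To first order, $N(a,b)L$ is the classical fixed sample size for testing one stream with error probabilities $J^{-a}$ and $J^{-b}$ (Hoeffding, 1965; Blahut, 1974).

**Definition 2.2 (Verification Time and Conversion Function).** Let
$$H(a,b)=N(a+k,b)\vee N(a,b+k),\qquad v=N(k,1)\vee N(1,k),\qquad \bar v=H(1,1).$$
For $\rho\ge v$, put $a_\rho(x)=R_0(\rho,x)\wedge1$ and $b_\rho(x)=R_1(\rho,x+k)\wedge1$, and define
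$$\Psi(\rho)=\sup_{x\in\mathbb R}H\big(a_\rho(x),b_\rho(x)\big).\tag{4}$$

Informally, $v$ is the time needed to check a correct guess, and $\bar v$ is a time that suffices without weights. By time $\rho$, a group of $J^{a_\rho(x)}$ nulls and $J^{b_\rho(x)}$ signals has opened an LLR gap of $\kappa$. That is enough to stop if the number of signals in the group is trusted. If it is not, the group needs time $H(a_\rho(x),b_\rho(x))$.

The following elementary facts are proved in the Appendix.

**Lemma 2.1 (Properties of the Exponents).**

(a) $N$ is continuous, nondecreasing, homogeneous of degree one and superadditive. Also $N(a,0)=a/I_1$ and $N(0,b)=b/I_0$.

(b) In $x$, $R_0$ is nondecreasing, $R_1$ is nonincreasing, and both are 1-Lipschitz. If $x\in[-\rho I_0,\rho I_1]$ and $\rho'>\rho$, then $R_i(\rho',x)>R_i(\rho,x)$ for $i=0,1$.

(c) If $\rho\ge N(a,b)$, then $R_0(\rho,a-b)\ge a$ and $R_1(\rho,a-b)\ge b$.

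(d) $N(R_0(\rho,x),R_1(\rho,x))\ge\rho$, with equality if $x\in[-\rho I_0,\rho I_1]$.

(e) Let $\rho\ge v$. Then $\rho I_0,\rho I_1\ge1$, and the supremum in (4) is attained at some $x\in[-\rho I_0,\rho I_1-k]$. The function $\Psi$ is continuous and nondecreasing, and $\rho\wedge\bar v\le\Psi(\rho)\le\bar v$.

Exchanging $P_0$ and $P_1$ exchanges the arguments of $N$ and leaves $v$, $\bar v$ and $\Psi$ unchanged. We use this symmetry several times.

## 3 Background and Related Work

Song and Fellouris (2017) proved first-order optimality of the gap and gap-intersection rules for fixed $J$. He and Bartroff (2021) treated other error metrics and slowly growing $J$, and Bose and Bartroff (2025) introduced weights. Xing (2026) allows arbitrary prior information for fixed $J$, in the form of a collection of configurations known to contain the truth. Here the prior information may be wrong.

The closest comparison of average and worst-case error control that we know in this setting is that of Liu and Song (2026). They derive second-order frequentist optimality from Bayesian optimality under a uniform prior. Their bound on the excess ESS contains the number of candidate signal sets as a factor, which here is $2^J$, so it does not reach regime (1).

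In fixed samples, Genovese et al. (2006) and Ignatiadis et al. (2024) give guarantees that average over random weights. Kopp-Schneider et al. (2020) show that when a uniformly most powerful test exists, external information cannot increase power under strict Type I error control. Sharp thresholds for recovering a signal set without weights are given by Gao and Stoev (2020), among others.

Two of our arguments have antecedents. Lemma 5.1 adapts the truncated second moment method of sparse detection (Ingster, 1997). The proof of Proposition 4.1 moves one coordinate and sums over the disjoint events that each candidate wins. Similar steps occur in rank verification (Hung and Fithian, 2019) and in the analysis of the noisy maximum in differential privacy (Dwork and Roth, 2014). The new step is to run this comparison against the posterior mode of a shorter experiment, which turns out to lose nothing to first order in the worst case.

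## 4 A Conditionally Valid Weighted Procedure

After $n$ observations, the procedure puts two questions to a candidate set $B$. Does every stream look typical under $B$? And would $B$ be a clear posterior winner after only $r\le n$ observations, if each stream were equally typical at that time?

Assume $J\ge8$ and $\alpha\le1/e$, and set
$$\delta=\frac1{JL},\qquad \varepsilon=\frac{\alpha}{6\lceil L^2\rceil},\qquad g=\kappa-\sqrt\kappa\ge0.$$
Let $F_{i,n}$ be the distribution function of $\lambda_i(n)$ under $P_i$. With independent uniform variables $\xi^j$, define the p-value for state $i$ in stream $j$ at time $n$ by
$$p^j_i=(1-\xi^j)F_{i,n}(\lambda^j_i(n)-)+\xi^jF_{i,n}(\lambda^j_i(n)).$$
It is uniform under $P_i$. By the Neyman–Pearson lemma,
$$f_{i,n}(u):=P_{1-i}(p_i>u)$$
is the smallest Type II error of a level-$u$ test of $P_i$ based on at most $n$ observations.

For $r\le n$, define the *score* $y^j_i=F_{i,r}^{-1}(p^j_i)$, where $F^{-1}(p)=\inf\{x:F(x)\ge p\}$. Under $P_i$ the score has the law of $\lambda_i(r)$.

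Let $\bar n$ be the least $n$ such that $f_{i,n}(\delta)\le\varepsilon\delta$ for $i=0,1$. It is finite by (2). For $1\le r\le\bar n\wedge\lceil L^2\rceil$, let $n(r)$ be the least $n\ge r$ such that
$$f_{i,n}\big(F_{i,r}(z+g)\vee\delta\big)\le\varepsilon\,\big\{P_{1-i}(\lambda_i(r)>z)\vee\delta\big\}\quad\text{for all }z\in\mathbb R,\ i=0,1.\tag{5}$$
These integers are deterministic, and $n(r)\le\bar n$.

**Definition 4.1 (Verified Posterior Gap Procedure).** The procedure $(T^*,D^*)$ has the following components.

1. **Interim looks.** Look $r$ takes place at time $n(r)$ and uses the p-values and scores of the pair $(n(r),r)$. It accepts a set $B$ if
$$p^j_{B_j}>\delta\quad\text{for all }j\in[J],\tag{6}$$
$$\pi(B)\exp\Big(\sum_{j\in B\triangle C}y^j_{B_j}\Big)>e^g\pi(C)\quad\text{for all }C\ne B.\tag{7}$$
2. **Final look.** At time $\bar n$, a set is accepted if it satisfies (6).
3. **Stopping and decision.** Sampling stops as soon as a set is accepted, and $D^*$ is that set, with ties broken by a fixed rule. If no look accepts a set, the whole round is repeated with fresh observations and fresh $\xi^j$.

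**Proposition 4.1 (Conditional FWE Control).** For every weight model, $(T^*,D^*)\in\Delta^{\rm c}_\alpha$. Under every $\mathbb P_{A,w}$, the expectation of $(T^*-\bar n)_+$ is at most $\bar n/(L-1)$.

**Proposition 4.2 (Comparison with Unconditional Procedures).** For every weight model, every $(T,D)\in\Delta^{\rm u}_\alpha$ and every interim look $r$,
$$\mathbb P(T^*\le n(r))\ge\mathbb P(T\le r)-\alpha-e^{-\sqrt\kappa}-1/L.$$

Both proofs are in the Appendix.

*Remark 4.1 (Role of the Weight Model).* Proposition 4.1 holds whichever distribution $\pi$ is used in (7). A wrong model can delay stopping, but it cannot push the FWE above $\alpha$ or the ESS above $\bar nL/(L-1)$.

*Remark 4.2 (Relation to the Weighted LLR).* Suppose $\pi$ is a product measure under which hypothesis $j$ has odds $W_j$. Then (7) reduces to $y^j_1+\log W_j>g$ for $j\in B$ and $y^j_0-\log W_j>g$ for $j\notin B$. This is the statistic of Bose and Bartroff with scores in place of LLRs. For general $\pi$ the procedure involves a search over subsets, and we make no claim of computational efficiency.

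## 5 Asymptotic Analysis

### 5.1 Upper Bound for Arbitrary Weights

**Theorem 5.1 (From Unconditional to Conditional Control).** In regime (1), for every sequence of weight models and every sequence $(T,D)\in\Delta^{\rm u}_\alpha$,
$$\frac{\mathbb E\,T^*}{L}\le\mathbb E\,\Psi\Big(\frac TL\vee v\Big)+o(1).$$

*Proof.* We first locate the looks. Suppose $n\ge N(a,b)L$. By (2) and Lemma 2.1(c), comparing $\lambda(n)$ with $(a-b)L$ gives error probabilities at most $J^{-a}$ under $P_0$ and $J^{-b}$ under $P_1$. Hence
$$f_{1,n}(J^{-b})\le J^{-a},\qquad f_{0,n}(J^{-a})\le J^{-b}.\tag{8}$$
Since $\delta=J^{-1+o(1)}$ and $\varepsilon=J^{-k+o(1)}$, it follows that $\bar n\le(\bar v+o(1))L$.

Fix $\rho\ge v$ with $\Psi(\rho)<\bar v$, so that $\rho\le\Psi(\rho)$ by Lemma 2.1(e). Let $r=\lfloor\rho L\rfloor$. The nondecreasing functions
$$x\mapsto-L^{-1}\log\{P_0(\lambda(r)>xL)\vee\delta\}$$
take values in $[0,1+o(1)]$ and converge pointwise to $a_\rho$. This follows from (3) for $x<\rho I_1$, and from (2) for $x\ge\rho I_1\ge1$. The limit is continuous and runs from $0$ to $1$, so the convergence is uniform. The same argument applies under $P_1$. Since $g/L\to k$, we obtain, uniformly in $x$,
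$$P_0(\lambda(r)>xL)\vee\delta=J^{-a_\rho(x)+o(1)},\qquad P_1(\lambda(r)<xL+g)\vee\delta=J^{-b_\rho(x)+o(1)}.$$

Fix $\gamma>0$ and let $J$ be large. By (8), condition (5) holds for $i=1$ and $z=xL$ as soon as
$$n/L\ge N(a_\rho(x)+k+\gamma,\ b_\rho(x)+\gamma).$$
It holds for $i=0$ and $z=-xL-g$ as soon as
$$n/L\ge N(a_\rho(x)+\gamma,\ b_\rho(x)+k+\gamma).$$
As $N$ is uniformly continuous on bounded sets, $n(r)\le(\Psi(\rho)+o(1))L$ whenever look $r$ exists.

For large $J$, look $r$ fails to exist only if $\bar n<r\le\Psi(\rho)L$. In that case the final look accepts $A$ with probability at least $1-J\delta=1-1/L$. Together with Proposition 4.2, this shows that for every $\eta>0$,
$$\mathbb P\big(T^*>(\Psi(\rho)+\eta)L\big)\le\mathbb P(T>\rho L)+o(1).\tag{9}$$

Now put $Y=\Psi((T/L)\vee v)$. For $t<\bar v$, the event $\{Y\le t\}$ is either empty or equal to $\{T\le\rho L\}$, where $\rho$ is the largest number with $\Psi(\rho)\le t$. In both cases $\mathbb P(T^*/L>t+\eta)\le\mathbb P(Y>t)+o(1)$. Integrating over $t\in[0,\bar v)$ and using bounded convergence gives
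$$\mathbb E\{(T^*/L)\wedge(\bar v+\eta)\}\le\eta+\mathbb E\,Y+o(1).$$
By Proposition 4.1, $\mathbb E(T^*/L-\bar v-\eta)_+\to0$. Since $\eta$ is arbitrary, the theorem follows. ∎

### 5.2 Lower Bounds

Our lower bounds compare a signal set with its neighbors that differ in one stream.

**Lemma 5.1 (Changing One Stream).** Fix $t>0$ and $a,b\ge0$. For each $J$ along a sequence, take a pair $(A,w)$, a nonempty set $K\subseteq[J]$ with $L^{-1}\log|K|\to a$, and an event $E$ determined by the randomization and the observations up to time $tL$. Suppose that $\liminf\mathbb P_{A,w}(E)>0$, and that
$$\bar p:=\frac1{|K|}\sum_{j\in K}\mathbb P_{A\triangle\{j\},w}(E)$$
satisfies $\bar p\to0$ and $\bar p\le J^{-b+o(1)}$. Then $t\ge N(a,b)$ if always $K\subseteq A^c$, and $t\ge N(b,a)$ if always $K\subseteq A$.

*Proof.* By symmetry, let $K\subseteq A^c$. Suppose $t<N(a,b)$. The hypotheses remain true when $t$ is increased, so we may take $t$ as close to $N(a,b)$ as we wish. With $n=\lfloor tL\rfloor$, a change of measure gives
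$$\bar p=\mathbb E_{A,w}[Z;E],\qquad Z=\frac1{|K|}\sum_{j\in K}e^{\lambda^j(n)}.$$

First let $b=0$. Then $tI_1<a$, and we choose $c\in(tI_1,a)$. Delete from $Z$ the terms with $\lambda^j(n)>cL$. What remains has mean $P_1(\lambda(n)\le cL)\to1$ and variance at most $J^c/|K|\to0$. Thus $Z\ge1/2$ with probability tending to one, contradicting $\bar p\to0$.

Now let $b>0$. It suffices to find $x>a-b$ such that $\max_{j\in K}\lambda^j(n)>xL$ with probability tending to one. This gives $\bar p\ge J^{x-a+o(1)}$, a contradiction.

If $a=0$, then $tI_0<b$, and any $x\in(-b,-tI_0)$ works by the law of large numbers.

If $a>0$, superadditivity lets us assume $t>(a/I_1)\vee(b/I_0)$. Then $a-b\in(-tI_0,tI_1)$, so the maximum defining $R_0(t,a-b)$ is attained at some $\theta\in(0,1)$. Since $t<N(a,b)$,
$$R_0(t,a-b)=t\psi(\theta)+\theta(a-b)<a.$$
For $x$ slightly above $a-b$, (3) now gives $|K|P_0(\lambda(n)>xL)\to\infty$. Independence of the streams finishes the proof. ∎

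**Theorem 5.2 (Verification Floor).** In regime (1), for every balanced sequence of weight models, every sequence $(T,D)\in\Delta^{\rm c}_\alpha$ and every $t<v$, we have $\mathbb P(T\le tL)\to0$.

*Proof.* Suppose not, and let $E=\{T\le tL,\ D=A\}$. Along a subsequence there are pairs $(A,w)$ with $|A|,|A^c|=J^{1-o(1)}$ for which $\mathbb P_{A,w}(E)$ stays bounded away from zero. Under any other signal set, $E$ is an error and has probability at most $\alpha$. Lemma 5.1 with $K=A^c$ gives $t\ge N(1,k)$, and with $K=A$ it gives $t\ge N(k,1)$. This contradicts $t<v$. ∎

The next theorem shows that $\Psi$ is the smallest function for which Theorem 5.1 holds.

**Theorem 5.3 (Least Favorable Weights).** In regime (1), for every $\rho\ge v$ there is a balanced sequence of weight models with the following properties.

1. For every $\rho'>\rho$ there are procedures in $\Delta^{\rm u}_\alpha$ with $\mathbb E(T-\rho'L)_+=o(L)$.
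2. Every sequence of procedures in $\Delta^{\rm c}_\alpha$ satisfies $\mathbb P(T\le tL)\to0$ for all $t<\Psi(\rho)$.

*Proof.* Take a maximizer $x$ as in Lemma 2.1(e). Put $a=a_\rho(x)$, $b=b_\rho(x)$, $m_0=\lceil J^a/4\rceil$ and $m_1=\lceil J^b/4\rceil$.

Let $A$ be uniform among sets of size $\lfloor J/2\rfloor$. Choose $m_0$ nulls and $m_1$ signals uniformly at random, and give them weight $1$. We call them the *middle group*. Give the other signals weight $2$ and the other nulls weight $1/2$. Given $\mathbf W$, the signals of the middle group form a uniformly distributed subset of size $m_1$.

*Part 1.* Let $n=\lceil\rho'L\rceil$. Stop at time $n$ if exactly $m_1$ streams of the middle group have LLR above $(x+k)L$ and the other $m_0$ have LLR at most $xL$. In that case reject those $m_1$ hypotheses and all hypotheses of weight $2$. Otherwise run $(T^*,D^*)$ at level $\alpha/2$ on fresh data, which takes expected time $O(L)$.

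Both $x$ and $x+k$ lie in $[-\rho I_0,\rho I_1]$. By Lemma 2.1(b), there is $c>0$ with
$$R_0(\rho',x)\ge a+c,\qquad R_1(\rho',x+k)\ge b+c.$$
By (2) and a union bound, the procedure stops at time $n$ with probability at least $1-2J^{-c}$. Hence $\mathbb E(T-\rho'L)_+=o(L)$.

An error at time $n$ requires both a middle null above $(x+k)L$ and a middle signal at or below $xL$. Since
$$R_0(\rho',x+k)+R_1(\rho',x)=R_1(\rho',x+k)+R_0(\rho',x)+k,$$
this has probability at most $m_0m_1J^{-(a+b+k+2c)}\le J^{-k-2c}$. For large $J$ that is below $\alpha/2$, so the procedure belongs to $\Delta^{\rm u}_\alpha$.

*Part 2.* Suppose $\mathbb P(T\le tL)\ge3\eta>0$ along a subsequence. Choose $w$ with $\mathbb P(T\le tL\mid\mathbf W=w)\ge3\eta$. Let $\mathcal S$ be the family of the $\binom{m_0+m_1}{m_1}$ signal sets compatible with $w$. For $B\in\mathcal S$, let $E_B=\{T\le tL,\ D=B\}$, and let $K_B$ be the set of middle streams outside $B$.

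For large $J$, the average of $\mathbb P_{B,w}(E_B)$ over $\mathcal S$ is at least $2\eta$. So $\mathbb P_{B,w}(E_B)\ge\eta$ for at least a fraction $\eta$ of the sets $B$.

Each set $C=B\cup\{j\}$ with $B\in\mathcal S$ and $j\in K_B$ has $m_1+1$ middle signals. Under $\mathbb P_{C,w}$, the events $E_{B'}$, $B'\in\mathcal S$, are disjoint and are all errors. Summing the conditional FWE constraint over these sets $C$ gives
$$\frac1{|\mathcal S|}\sum_{B\in\mathcal S}\frac1{m_0}\sum_{j\in K_B}\mathbb P_{B\cup\{j\},w}(E_B)\le\frac{\alpha\binom{m_0+m_1}{m_1+1}}{m_0\binom{m_0+m_1}{m_1}}=\frac{\alpha}{m_1+1}.$$
Therefore some $B$ has both $\mathbb P_{B,w}(E_B)\ge\eta$ and inner average at most $\alpha/\{\eta(m_1+1)\}$. This bound tends to zero and equals $J^{-b-k+o(1)}$, so Lemma 5.1 yields $t\ge N(a,b+k)$.

Removing a middle signal instead of adding one yields $t\ge N(a+k,b)$ in the same way. Thus $t\ge H(a,b)=\Psi(\rho)$. ∎

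*Remark 5.1 (Averaging over the Weights Only).* The procedure in Part 1 has error probability at most $\alpha$ given $A$, for each $A$ of size $\lfloor J/2\rfloor$. For any other $A$, let the weights have no middle group, and let the procedure read $A$ from them. The example therefore also applies if unconditional control is required for each $A$ separately.

*Remark 5.2 (Limit of the Classical Benchmark).* Superadditivity gives $v\ge k/(I_0\wedge I_1)+1/(I_0\vee I_1)$. So for balanced models in regime (1), no weights and no conditionally valid procedure attain the benchmark $\kappa/(I_0\wedge I_1)$ of Bose and Bartroff.

*Remark 5.3 (The Weighted Gap-Intersection Procedure).* For balanced models in regime (1), their procedure with signal count in $[0,J]$, $\beta=\alpha$ and their stated thresholds needs time at least $(\bar v-o(1))L$, whatever the weights. Indeed, by Ville's inequality it falsely rejects hypothesis $j$ with probability at most $\alpha W_j/(2\sum_iW_i)$. This is at most $\alpha/|A|$ for $j$ in the lighter half $K$ of $A$. Arguing as in Theorem 5.2 with this $K$ gives $t\ge N(1+k,1)$. The heavier half of $A^c$ similarly gives $t\ge N(1,1+k)$. In contrast, $\mathbb E\,T^*\le(\bar v+o(1))L$ for every weight model.

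## 6 The Price of Conditional Control

Weights that reveal $A$ let an unconditional procedure stop at once, so the plain ratio of the two optimal sample sizes is unbounded. To measure the loss beyond the floor of Theorem 5.2, we charge both classes for that floor. Define
$$S^{\rm c}=\inf_{\Delta^{\rm c}_\alpha}\mathbb E\,T,\qquad S^{\rm u}=\inf_{\Delta^{\rm u}_\alpha}\mathbb E(T\vee vL),\qquad \Pi(k)=\max_{\rho\ge v}\frac{\Psi(\rho)}\rho.$$
The maximum exists because $\Psi$ is positive, continuous and bounded.

### 6.1 General Streams

**Theorem 6.1 (Sharp Price).** In regime (1), every balanced sequence of weight models satisfies
$$1\le\liminf\frac{S^{\rm c}}{S^{\rm u}}\le\limsup\frac{S^{\rm c}}{S^{\rm u}}\le\Pi(k),$$
and for some balanced sequence the ratio converges to $\Pi(k)$. Moreover:

1. $\Pi(0)=1$.
2. For $k>0$, $\ 1<\Pi(k)\le\min\{2,1+1/k\}$.
3. For $k\ge1$, the supremum of $\Pi(k)$ over pairs $(P_0,P_1)$ is $1+1/k$.

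*Proof.* By Theorem 5.2, every sequence in $\Delta^{\rm c}_\alpha$ has $\mathbb E(T\vee vL)=\mathbb E\,T+o(L)$. Since $\Delta^{\rm c}_\alpha\subseteq\Delta^{\rm u}_\alpha$ and $S^{\rm u}\ge vL$, this gives the lower bound. The upper bound follows by applying Theorem 5.1 to near-minimizers of $S^{\rm u}$. Theorem 5.3, applied at a maximizer of $\Psi(\rho)/\rho$, shows that it is attained.

Let $\rho\ge v$, take $x$ as in Lemma 2.1(e), and put $a=a_\rho(x)$ and $b=b_\rho(x)$. By Lemma 2.1(b) and (d),
$$N(a,b)\le N(R_0(\rho,x),R_1(\rho,x))=\rho.$$
For $k=0$ this says that $\Psi(\rho)\le\rho$. As $\Psi(v)\ge v$, Part 1 follows.

For $k>0$, monotonicity and homogeneity give
$$N(a+k,b)\le2N(a\vee k,b)\le2\{N(a,b)\vee N(k,1)\}\le2\rho.$$
The same bound holds for $N(a,b+k)$, so $\Pi(k)\le2$. The same two properties give $\Psi(\rho)\le\bar v\le(1+1/k)v$.

For the strict inequality, assume by symmetry that $v=N(k,1)$. Lemma 2.1(c) gives $b_v(-1)=1$. Superadditivity gives $vI_0>1$, and so $a_v(-1)>0$. Hence
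$$\Psi(v)\ge N(a_v(-1)+k,1)\ge v+a_v(-1)/I_1>v,$$
which completes Part 2.

For Part 3, let $P_0$ and $P_1$ be Bernoulli with parameters $s$ and $1/2$. Then
$$\psi(\theta)=\theta\log2-\log\{s^{1-\theta}+(1-s)^{1-\theta}\}.$$
This is at most $\theta\log2$, and converges to $\theta\log2$ as $s\to0$ for each $\theta<1$. Consequently $N(a,b)\ge b/\log2$ and $N(a,b)\to b/\log2$. In particular $v\to k/\log2$.

Fix $\rho>k/\log2$, and choose $\theta<1$ with $\rho\theta\log2-(1-\theta)k>1$. For small $s$ we then have $\rho\ge v$ and $a_\rho(0)=b_\rho(0)=1$. Therefore $\Psi(\rho)\ge N(1,1+k)\ge(1+k)/\log2$. Letting $\rho\downarrow k/\log2$ proves Part 3. ∎

*Remark 6.1 (Optimality When $k=0$).* If $\alpha\to0$ with $|\log\alpha|=o(\log J)$, the proof shows that $\mathbb E\,T^*\sim S^{\rm c}\sim S^{\rm u}$ for every balanced sequence of models. The floor is then the entire first-order cost of conditional control.

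### 6.2 Gaussian Streams

**Theorem 6.2 (Price for Gaussian Means).** Let $P_0=\mathcal N(0,1)$ and $P_1=\mathcal N(\mu,1)$ with $\mu\ne0$, and put $I=\mu^2/2$ and $y=\sqrt k$. Then $v=(1+y)^2/I$. For $\rho\ge v$ and $q=\sqrt{I\rho}$,
$$\sqrt{I\,\Psi(\rho)}=1+\sqrt{k+\min\Big\{1,\ q-1-\frac k{2q}\Big\}^2}.\tag{10}$$
The price is given by
$$\sqrt{\Pi(k)}=\begin{cases}\dfrac{1+y\sqrt{1+c^2}}{1+y},\quad c=\dfrac{2+y}{2+2y},&\text{if }k\le2,\\[3mm]\dfrac{1+\sqrt{1+k}}{1+y},&\text{if }k\ge2.\end{cases}\tag{11}$$
It has a unique maximum, namely
$$\Pi(2)=\Big(\frac{1+\sqrt3}{1+\sqrt2}\Big)^2=1.2806\ldots$$

*Proof.* Here $\psi(\theta)=I\theta(1-\theta)$, and by rescaling time we may take $I=1$. Then $N(a,b)=(\sqrt a+\sqrt b)^2$, which gives $v$. For $|x|\le\rho$,
$$R_0(\rho,x)=\frac{(\rho+x)^2}{4\rho},\qquad R_1(\rho,x)=\frac{(\rho-x)^2}{4\rho}.$$
As $x$ ranges over $[-\rho,\rho-k]$, the pair $(\sqrt{R_0(\rho,x)},\sqrt{R_1(\rho,x+k)})$ ranges over all nonnegative pairs with sum $\sigma=q-k/(2q)$. Since $q\ge1+y$, we have $\sigma\ge1$.

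By symmetry and monotonicity, $\sqrt{\Psi(\rho)}$ is the maximum of $\sqrt{a+k}+\sqrt b$ subject to $\sqrt a+\sqrt b\le\sigma$ and $a,b\in[0,1]$. The map $z\mapsto\sqrt{z^2+k}$ has slope at most one. So the maximum is attained at $b=1$ and $\sqrt a=\min\{1,\sigma-1\}$, which proves (10).

Next, the identity
$$k+(\sigma-1)^2=(q-1)^2+\frac kq+\frac{k^2}{4q^2}$$
shows that $\sqrt{\Psi(\rho)}-q$ is nonincreasing in $q$. It is nonnegative at $\rho=v$, so $\Psi(\rho)/\rho$ is largest there. At $q=1+y$ we have $\sigma-1=yc$, and $yc\le1$ exactly when $k\le2$. This proves (11).

For $k\ge2$, the quantity $\sqrt{\Pi(k)}-1=(\sqrt{1+y^2}-y)/(1+y)$ is strictly decreasing. For $0<k\le2$,
$$\sqrt{\Pi(k)}-1=2(1-c)\big(\sqrt{1+c^2}-1\big),$$
where $c$ decreases from $1$ to $1/\sqrt2$ as $k$ increases. The logarithmic derivative of the right side in $c$ is
$$-\frac1{1-c}+\frac1c\Big(1+\frac1{\sqrt{1+c^2}}\Big)<-\frac1{1-c}+\frac2c<0,$$
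because $c>2/3$. Thus $\Pi$ is strictly increasing on $[0,2]$. ∎

For example, $\Pi(k)$ is about $1.17$ at $k=0.1$, $1.24$ at $k=0.5$, and $1.08$ at $k=10$.

## 7 Conclusion

Once $\log J$ is at least comparable to $|\log\alpha|$, conditional error control can cost observations in two ways. The signal set must be verified, which sets a floor. In addition, information such as the number of signals in a group cannot be fully exploited unless it is trusted. The function $\Psi$ gives the exact worst case of this second loss. It vanishes to first order when $|\log\alpha|=o(\log J)$, and for Gaussian streams it is at most about 28 percent.

These are first-order statements for independent streams with common hypotheses and a common level for both error types. For $k>0$, our procedure attains the worst-case bound, but we do not claim that it is optimal for each individual weight model. Our lower bounds add or remove a single signal. They therefore do not apply when the total signal count is known exactly, and we leave the sharp price in that setting open.

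## A Appendix

### A.1 Proof of Lemma 2.1

The function $\psi$ is continuous and strictly concave on $[0,1]$. It vanishes at both ends and has one-sided derivatives $\psi'(0)=I_0$ and $\psi'(1)=-I_1$. Hence $R_0(\rho,x)=0$ for $x\le-\rho I_0$, and $R_1(\rho,x)=0$ for $x\ge\rho I_1$. Strictly between these values, the maximizing $\theta$ lies in $(0,1)$ and both $R_0$ and $R_1$ are positive.

(a) As an infimum of nondecreasing linear functions, $N$ is nondecreasing, homogeneous, superadditive, concave and upper semicontinuous. Its values on the axes follow from $\sup_\theta\psi(\theta)/\theta=I_0$ and $\sup_\theta\psi(\theta)/(1-\theta)=I_1$. Concavity gives continuity off the axes. The bound $N(a,b)\ge a/I_1+b/I_0$ gives lower semicontinuity on them.

(b) In $x$, $R_0$ is a maximum of affine functions with slopes in $[0,1]$, and $R_1$ is one with slopes in $[-1,0]$. For the last claim take $\rho''\in(\rho,\rho')$. The maximizer for $(\rho'',x)$ is interior, so $\psi$ is positive there. Hence $R_i(\rho',x)>R_i(\rho'',x)\ge R_i(\rho,x)$.

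(c) For each $\rho'>\rho$ there is $\theta$ with $\rho'\psi(\theta)\ge(1-\theta)a+\theta b$. Thus $R_0(\rho',a-b)\ge a$. Let $\rho'\downarrow\rho$, and subtract $a-b$ to obtain the bound for $R_1$.

(d) For every $\theta$,
$$(1-\theta)R_0(\rho,x)+\theta R_1(\rho,x)=R_0(\rho,x)-\theta x\ge\rho\psi(\theta),$$
with equality at the maximizer. This proves the inequality, and equality for $x\in(-\rho I_0,\rho I_1)$. The endpoints follow by continuity.

(e) By (a), $vI_i\ge1\vee k$ for $i=0,1$. If $x\le-\rho I_0$, then $x\le-1$, and (c) gives $R_1(\rho,x+k)\ge R_1(\rho,k-1)\ge1$. So $(a_\rho(x),b_\rho(x))=(0,1)$ for all such $x$. Symmetrically, the pair equals $(1,0)$ for $x\ge\rho I_1-k$. The supremum is therefore attained on the nonempty compact interval between these points.

Each $R_i$ is nondecreasing and Lipschitz in $\rho$, uniformly in $x$. Hence $\Psi$ is nondecreasing and continuous, and clearly $\Psi\le\bar v$.

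Finally, by the intermediate value theorem there is $x$ with $R_0(\rho,x)=R_1(\rho,x+k)=:c$. If $c\ge1$, then $\Psi(\rho)=\bar v$. Otherwise, (b) gives $R_1(\rho,x)\le c+k$, and (d) gives $\Psi(\rho)\ge N(c,c+k)\ge\rho$. ∎

### A.2 Proof of Proposition 4.1

Fix $A$ and $w$, and hence $\pi$. Consider an interim look $r$, and put $n=n(r)$. We will show that it accepts a wrong set with probability at most $2\varepsilon$.

Call a stream $j$ with true state $1-i$ *misleading* if $f_{i,n}(p^j_i)\le\varepsilon\delta$. By absolute continuity, $p_i$ has a continuous distribution under $P_{1-i}$, with survival function $f_{i,n}$. Thus $f_{i,n}(p_i)$ is uniform under $P_{1-i}$, and some stream is misleading with probability at most $J\varepsilon\delta\le\varepsilon$.

We need two bounds for a single stream with true state $1-i$. Note that $y_i>z$ if and only if $p_i>F_{i,r}(z)$. First, for all $z$,
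$$P_{1-i}(y_i>z)=f_{i,n}(F_{i,r}(z))\le P_{1-i}(\lambda_i(r)>z).\tag{12}$$
The inequality holds because rejecting $P_i$ when $\lambda_i(r)\le z$ is a test of level $F_{i,r}(z)$ that uses at most $n$ observations. Second, for all $z$,
$$P_{1-i}\big(y_i-g>z,\ p_i>\delta,\ f_{i,n}(p_i)>\varepsilon\delta\big)\le\varepsilon P_{1-i}(\lambda_i(r)>z).\tag{13}$$
Indeed, the event on the left implies $p_i>F_{i,r}(z+g)\vee\delta$. If $P_{1-i}(\lambda_i(r)>z)\ge\delta$, then (13) follows directly from (5). Otherwise (5) forces $f_{i,n}(p_i)\le\varepsilon\delta$, and the event is empty.

For $B\ne A$, choose an index $j_B\in B\triangle A$ and let
$$\mathcal M_B=\Big\{z\in\mathbb R^J:\ \pi(B)\exp\Big(\sum_{j\in B\triangle C}z_j\Big)>\pi(C)\text{ for all }C\ne B\Big\}.$$
Suppose $B$ is accepted and no stream is misleading. By (7) and $g\ge0$, the vector with coordinates $y^j_{B_j}-g\mathbf 1\{j=j_B\}$ lies in $\mathcal M_B$. In addition, stream $j_B$ satisfies the last two conditions in the event of (13).

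The coordinates of this vector are independent. When all but one are fixed, the section of $\mathcal M_B$ is empty or has the form $(z,\infty)$ with $z\ge-\infty$. By Fubini's theorem, we may therefore replace the coordinates, one at a time, by independent variables distributed as $\lambda^j_{B_j}(r)$ under $\mathbb P_{A,w}$.

- For $j\notin B\triangle A$, the two laws are equal.
- For $j\in B\triangle A$ with $j\ne j_B$, the probability does not decrease, by (12).
- For $j=j_B$, the old probability, including the two side conditions, is at most $\varepsilon$ times the new one, by (13).

It follows that
$$\mathbb P_{A,w}(B\text{ is accepted and no stream is misleading})\le\varepsilon\,\mathbb P_{A,w}\big((\lambda^j_{B_j}(r))_{j\in[J]}\in\mathcal M_B\big).$$
The event on the right says that $B$ is the unique posterior mode after $r$ observations, for the prior $\pi$. These events are disjoint for different $B$. Summing over $B\ne A$ thus gives at most $\varepsilon$, and the look errs with probability at most $2\varepsilon$.

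At the final look, accepting a wrong set requires $p^j_i>\delta$ for some stream with true state $1-i$. This has probability at most $J\varepsilon\delta\le\varepsilon$. A whole round therefore errs with probability at most $(2\lceil L^2\rceil+1)\varepsilon\le\alpha/2$.

A round ends without a decision only if $A$ fails (6) at the final look, which has probability at most $J\delta=1/L\le1/2$. Since the rounds are independent under $\mathbb P_{A,w}$,
$$\mathbb P_{A,w}(D^*\ne A)\le\frac\alpha2\sum_{s\ge0}L^{-s}\le\alpha,\qquad \mathbb E_{A,w}(T^*-\bar n)_+\le\bar n\sum_{s\ge1}L^{-s}=\frac{\bar n}{L-1}.\qquad∎$$

### A.3 Proof of Proposition 4.2

Let $\pi_r$ be the posterior law of $A$ given $\mathbf W$ and the first $r$ observations of each stream. Let $Z=(1-\pi_r(A))/\pi_r(A)$ be the posterior odds against the true set. Conditioning on $\mathbf W$, these observations and the randomization of $(T,D)$ gives
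$$\mathbb E[Z;\ T\le r,\ D=A]\le\mathbb E[1-\pi_r(D);\ T\le r]=\mathbb P(T\le r,\ D\ne A)\le\alpha.$$
By Markov's inequality,
$$\mathbb P(T\le r)\le\mathbb P(D\ne A)+\alpha e^g+\mathbb P(Z<e^{-g})\le\alpha+e^{-\sqrt\kappa}+\mathbb P(Z<e^{-g}).$$

On $\{Z<e^{-g}\}$, condition (7) holds for $B=A$ with $\lambda^j_{A_j}(r)$ in place of $y^j_{A_j}$. Given $(A,\mathbf W)$, these two vectors have the same law. Hence $A$ satisfies (7) at look $r$ with probability at least $\mathbb P(Z<e^{-g})$. It fails (6) with probability at most $J\delta=1/L$. Whenever both conditions hold, $T^*\le n(r)$, and the proposition follows. ∎
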